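# Parallel Sampling of Planar Perfect Matchings in $n^\delta$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that for every fixed $\delta>0$, a random perfect matching of a weighted planar graph on $n$ vertices can be sampled to inverse-polynomial total variation error in $\widetilde O(n^\delta)$ parallel time. The number of processors is polynomial, with a degree that depends on $\delta$. The best previous time with polynomially many processors was $\widetilde O(n^{1/4})$. The graph need not be bipartite, and the result extends to zero-field planar Ising models with couplings of arbitrary sign. For arbitrary graphs, we obtain the same bounds given an oracle that counts weighted perfect matchings. Whether planar perfect matchings can be sampled in RNC remains open.

Our algorithm speculates using a monomer-dimer model. We show that after a few well-chosen vertices are deleted, such a model predicts the matching on a balanced cut, up to a polynomial factor per deleted vertex. We sample the model from much smaller independent pieces, using an entropy contraction inequality for exchanges of alternating paths and cycles.

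# 1 Introduction

Perfect matchings of planar graphs can be counted in NC [Kas67; Vaz89], and one of them can be found in NC [AV20]. Generating a random one in parallel has proved harder, because the usual reduction from sampling to counting fixes one edge at a time. The question of sampling perfect matchings in parallel goes back to Mulmuley, Vazirani, and Vazirani [MVV87].

Anari, Hu, Saberi, and Schild [Ana+21] listed the planar case among several determinant-based problems that lacked a parallel sampler. The other problems on their list were settled by Anari, Huang, Liu, Vuong, Xu, and Yu [Ana+23b] and by Anari, Chewi, and Vuong [ACV24]. Those works need the covariance matrix to stay bounded under all exponential tilts. Perfect matchings violate this condition even on a cycle, where one edge determines all the others.

Progress on planar graphs has instead come from running a general-purpose sampler on a separator of size $O(\sqrt n)$. This gave parallel times $\widetilde O(n^{1/2})$ [Ana+23a], $\widetilde O(n^{1/3})$ [AGR24], and $\widetilde O(n^{1/4})$ [Ana+25]. The approach has a limit. A sampler that makes polynomially many conditional marginal queries needs $\widetilde\Omega(d^{1/3})$ rounds on some distributions with $d$ variables [AGR24]. This suggests the following question:

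> Is there a fixed polynomial barrier to sampling perfect matchings via counting in parallel?

We show that there is none. A *weighted graph* is a simple graph $G=(V,E)$ with positive rational edge weights $w$. We write $\mu_G$ for the distribution on its perfect matchings with $\mu_G(M)\propto w(M)=\prod_{e\in M}w_e$. Throughout, $n$ is the number of vertices and $N\ge n$ is the bit length of the input. A *counting oracle* returns the total weight of the perfect matchings of a given weighted graph.

**Theorem 1.** *Fix $\delta>0$. Given a counting oracle and a weighted graph $G$ that has a perfect matching, we can sample $\epsilon$-closely from $\mu_G$ in total variation distance, in $n^\delta\log(N/\epsilon)^{O(1)}$ time using $(N/\epsilon)^{O(1)}$ processors. The hidden constants depend on $\delta$. If $G$ is planar, then so is every graph passed to the oracle.*

**Corollary 2.** *For planar weighted graphs, the bounds of Theorem 1 hold without any oracle.*

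Since the graph need not be bipartite, Corollary 2 also covers frustrated spin systems.

**Corollary 3.** *Fix $\delta>0$. Consider the zero-field Ising model $\mathbb P[\sigma]\propto\exp(\sum_{uv\in E}J_{uv}\sigma_u\sigma_v)$ on a planar graph. The couplings may have either sign, and the numbers $e^{-2J_{uv}}$ are given as rationals. Then we can sample $\epsilon$-closely from this model within the bounds of Theorem 1, without any oracle.*

These results fall short of an RNC sampler, because the degree of the processor bound grows as $\delta\to0$.

### 1.1 Perfect matchings via matchings with holes

A *hole* of a matching is a vertex that it leaves unmatched. For fugacities $\lambda\in\mathbb R_{\ge0}^V$, write $\lambda^U=\prod_{v\in U}\lambda_v$. The monomer-dimer distribution on all matchings of $G$ is

$$\mu_{G,\lambda}(M)\propto w(M)\,\lambda^{\operatorname{holes}(M)}.$$

We use this notation only when some matching has positive weight. Our first tool converts samples at high fugacity into samples at lower fugacity.

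**Lemma 4.** *There is an absolute rational constant $\theta>1$ such that the following holds for every weighted graph $G$, rational $\lambda$, integer $L\ge1$, and $\gamma\in(0,1/2)$. From $16^L\cdot O(L+\log(N/\gamma))$ independent samples of $\mu_{G,\theta^L\lambda}$, we can produce a sample $\gamma$-close to $\mu_{G,\lambda}$. This takes $(L+\log(N/\gamma))^{O(1)}$ time and $(16^LN/\gamma)^{O(1)}$ processors.*

With polynomially many processors we can therefore lower the fugacities by a polynomial factor. This does not reach perfect matchings, since nested odd sets can make holes exponentially favorable. Our main observation is that the large odd sets can be neutralized by deleting a few vertices. The deletion may change the matching along very long paths. However, a suitable cut feels each path only through a polynomial factor.

**Lemma 5.** *Let $G$ be a connected weighted graph with a perfect matching, let $m\ge1$, and put $r=\lceil n/m\rceil\lceil\log_2n\rceil$. With a counting oracle, in $r\log(N)^{O(1)}$ time using $N^{O(1)}$ processors, we can compute a partition of $V$ into pieces, sets $F\subseteq E$ and $S\subseteq V$, and rational fugacities $\lambda$, with the following properties. Here $E'$ denotes the set of edges joining different pieces.*

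1. *$F\subseteq E'$, and every component of $G-F$ has at most $n/2$ vertices.*
2. *Every piece $U$ has at most $m$ vertices. Either $|U|=1$, or $G-U$ has at most $\log_2n$ components.*
3. *$G-S$ has a perfect matching. The fugacities are positive exactly at the endpoints of $E'$, and $w_{uv}\le n^{O(1)}\lambda_u\lambda_v$ for all $uv\in E'$.*
4. *Let $p$ be the law of the indicator vector of $M\cap F$ for $M\sim\mu_G$. Let $q$ be the law of this vector for $M\sim\mu_{G-S,\lambda}$, after each bit is flipped independently with probability $1/n^2$. Then $p(x)\le n^{O(r)}q(x)$ for every $x\in\{0,1\}^F$.*

We call $q$ the *draft*. The last tool turns a pointwise bound of this kind into a bound on the number of rounds.

**Lemma 6.** *Let $p\le2^Kq$ be distributions on $\{0,1\}^d$, where $K\ge1$ and $q$ has full support. Suppose we can compute the probability under $p$ of any prefix. Suppose also that we can evaluate a function $\operatorname{Draft}(z,\xi)$ whose law, for every prefix $z$ and a random seed $\xi$, is $\gamma$-close to $q(\cdot\mid z)$. Then we can sample $O(Kd^2\gamma)$-closely from $p$ in $O(K)$ parallel rounds, using $(Kd/\gamma)^{O(1)}$ evaluations and independent seeds.*

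Algorithm 1 combines the three lemmas to halve the size of the graph.

> **Algorithm 1:** One halving step
>
> 1. Compute the pieces, $F$, $S$, and $\lambda$ (Lemma 5).
> 2. By parallel recursive calls, prepare a stock of monomer-dimer samples of the pieces at fugacities $n^{O(1)}\lambda$.
> 3. **While** some edge of $F$ is undecided:
>    - turn samples from the stock into drafts conditioned on the decisions so far (Lemma 4);
>    - decide the next block of edges by rejection sampling (Lemma 6).
> 4. Delete $F$ and the endpoints of the chosen edges.

Because of the noise in $q$, conditioning only reweights edges of $F$ and never changes the pieces. All recursive calls can therefore be made before the loop starts. With $m\approx n^{1-\delta}$, the loop has $\widetilde O(n^\delta)$ iterations and the recursion has constant depth.

### 1.2 Related work

The closest prior result is the $\widetilde O(n^{1/4})$ expected-time sampler of Anari, Baronio, Chen, Haqi, Koehler, Li, and Vuong [Ana+25]. It is exact, whereas ours is approximate. Like [AGR24], it follows the draft-and-verify pattern of speculative decoding [LKM23], with product distributions as drafts. Lemma 6 follows the same pattern. Our gain comes from a draft that retains the long-range correlations of the target. For sequential exact sampling of planar spin glasses, see Thomas and Middleton [TM09].

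We rely on the recent FPRAS for perfect matchings in general graphs [Ope26]; see also [LM26]. We take from it balanced vertex scalings, bottleneck similarities, and the upper bound on hole weights stated as Theorem 8 below. Section 4.2 proves a matching lower bound for a specially chosen set of holes.

The sampler of [Ope26] also exchanges alternating cycles between replicas on a ladder of distributions. It has polynomially many levels and an inverse-polynomial spectral gap. Lemma 4 instead uses constant-factor steps and a constant rate of entropy contraction. Crossovers of matchings were studied earlier by Rabinovich, Sinclair, and Wigderson [RSW92]. Our analysis of them uses an auxiliary convex function in the manner of Burkholder [Bur84], and our path-switching arguments follow Jerrum and Sinclair [JS89].

### 1.3 Organization

Section 2 collects preliminaries. Section 3 proves Lemmas 4 and 6. Section 4 constructs the draft and proves Lemma 5 and Theorem 1. Section 5 derives the planar applications.

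# 2 Preliminaries

We write $D(\cdot\|\cdot)$ for KL divergence. Closeness of distributions always refers to total variation distance. Random choices with rational probabilities are implemented with polynomially many fair bits, and we absorb the resulting exponentially small errors into our error bounds. A subroutine that receives an invalid sample may return anything. Connected components and planar embeddings are computable in NC [KR88].

### 2.1 Holes and swaps

For $U\subseteq V$, let $Z(U)$ be the total weight of the perfect matchings of $G-U$, and let $g(U)=Z(U)/Z(\varnothing)$.

The symmetric difference of two matchings consists of alternating paths and even cycles. The ends of the paths are the vertices that are holes of exactly one matching. To *swap* a component is to exchange its edges between the two matchings. A swap preserves the product of the two weights and the combined multiset of holes.

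### 2.2 Balanced weights

For $y\in\mathbb R_{>0}^V$, replacing $w_{uv}$ by $w_{uv}/(y_uy_v)$ preserves $\mu_G$ and multiplies $g(U)$ by $y^U$. It also preserves $\mu_{G,\lambda}$ if we replace $\lambda_v$ by $\lambda_v/y_v$. We call the weights *balanced* if $\max_{v\ne u}g(\{u,v\})\in[4/9,1)$ for every $u$.

**Proposition 7.** *If $G$ has a perfect matching, a scaling that balances its weights can be computed in* NC *with a counting oracle.*

*Proof.* For pairs with $g(\{u,v\})>0$, let $a_{uv}$ be the least integer with $g(\{u,v\})<(3/2)^{a_{uv}}$. Every vertex belongs to such a pair. We maintain integers $z_u$ for which every slack $-(z_u+z_v+a_{uv})$ is nonnegative, starting from $z_u=-\max|a|$.

Let $s_u$ be the least slack at $u$, and add $\lfloor s_u/2\rfloor$ to every $z_u$ simultaneously. The slacks stay nonnegative, and $s_u$ drops to at most $\lceil s_u/2\rceil$. After $O(\log N)$ rounds all $s_u\le1$, and then $y_u=(3/2)^{z_u}$ works. □

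Define the *bottleneck similarity*

$$\beta(u,v)=\max\Big\{1,\ \max_{\text{paths }P\text{ from }u\text{ to }v}\ \min_{e\in P}w_e\Big\},\qquad\beta(u,u)=\infty.$$

It satisfies $\beta(u,v)\ge\min\{\beta(u,s),\beta(s,v)\}$. A *$t$-cluster* is a component of the graph on $V$ formed by the edges of weight at least $t$. For $t>1$, two vertices share a $t$-cluster exactly when $\beta(u,v)\ge t$. For a set $U$ of even size, let $\Phi(U)$ be the maximum of $\prod\beta(u,v)$ over all partitions of $U$ into pairs $\{u,v\}$.

**Theorem 8** ([Ope26, Section 3, logical hole bound])**.** *Let $D_*=10^8(n+1)^4$. If the weights are balanced, then every set $U$ of even size satisfies*

$$g(U)\,\Phi(U)\le2D_*^{|U|/2}.$$

The cited statement is for complete graphs with positive weights and $\max_{v\neq u} g(\{u,v\})\in[1/4,1]$ for all $u$. The form above follows by giving the nonedges a weight that tends to zero.

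### 2.3 Parity gadgets

The following is a version of Fisher's construction [Fis66].

**Proposition 9.** *For every $\ell\ge1$ and either parity, there is a plane graph on at most $3\ell+1$ vertices, with terminals $t_1,\dots,t_\ell$ in order on its outer face, that has the following property. Deleting a set of terminals leaves exactly one perfect matching if the size of the set has the given parity, and leaves none otherwise.*

*Proof.* Take triangles $a_it_ib_i$ and links $b_ia_{i+1}$. If necessary, attach a pendant vertex to $b_\ell$ so that the number of vertices has the given parity.

After deleting terminals, scan the triangles from left to right. If both $a_i$ and $t_i$ still need partners, they must be matched together. If exactly one does, it must take $b_i$. If $b_i$ is still free, it must take its link or pendant edge, when there is one. These forced choices cover all but at most one vertex, and the parity of the number of vertices decides whether one is left. □

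# 3 Algorithmic framework

### 3.1 Entropy contraction of crossovers

Let $\mu=\mu_{G,\lambda}$ and $\mu'=\mu_{G,\theta\lambda}$. They have a common support $\Omega$. Put $\pi=\mu\otimes\mu'$. Swapping a component $C$ of $M\triangle M'$ multiplies $\pi(M,M')$ by

$$\kappa_C=\theta^{2(|M'\cap C|-|M\cap C|)}\in\{\theta^{-2},1,\theta^2\}.$$

A *crossover* swaps each component $C$ independently with probability $\kappa_C/(1+\kappa_C)$. This resamples the pair from $\pi$ conditioned on its equivalence class under swaps. So it preserves $\pi$, and it can be performed in RNC.

We first prove an analytic fact. For $\eta\in(0,1)$, let $\mathcal C_\eta$ be the convex cone of positive vectors $(q_0,q_1,r_0,r_1)$ for which $a=q_1/q_0$ and $b=r_1/r_0$ both lie in $[1-\eta,1+\eta]$. Let $\phi_i=r_i\log(r_i/q_i)$ and

$$\Psi=r_0\,\omega(a)(b-a)^2,\qquad\omega(a)=7+400(a-1)^2.$$

**Lemma 10.** *For some absolute $\eta>0$, both $2\phi_0-\phi_1+\Psi$ and $2\phi_1-\phi_0+\Psi$ are subadditive on $\mathcal C_\eta$.*

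*Proof.* Both functions are homogeneous of degree one, so it suffices to prove convexity. Differentiate along a line, and put

$$x=\dot r_0/r_0-\dot q_0/q_0,\qquad y=\dot b-\dot a,\qquad z=(b-a)\dot a.$$

Using $\ddot a=-2\dot a\dot q_0/q_0$ and $\ddot b=-2\dot b\dot r_0/r_0$, we get

$$\ddot\phi_0/r_0=x^2,\qquad\ddot\phi_1/r_0=b\Big(x+\frac yb-\frac z{ab}\Big)^2,$$

$$\ddot\Psi/r_0=2xz\big((b-a)\omega'-2\omega\big)+\omega''z^2+4\omega'yz+2\omega y^2.$$

At $a=b=1$, these quadratic forms in $(x,y,z)$ are $x^2$, $(x+y-z)^2$, and $-28xz+800z^2+14y^2$. Each of $2x^2-(x+y-z)^2$ and $2(x+y-z)^2-x^2$ is at least

$$x^2/2-6(y-z)^2\ge x^2/2-12y^2-12z^2.$$

Also $28|xz|\le x^2/4+784z^2$. So both required forms are at least $x^2/4+2y^2+4z^2$. Their coefficients are continuous in $(a,b)$, so they remain positive definite near $(1,1)$. □

Fix a rational $\theta>1$ with $\theta^2\le1+\eta$.

**Lemma 11.** *Apply a crossover to a pair with any law $\Pi$ on $\Omega^2$. The law $\nu$ of the resulting first matching satisfies $D(\nu\|\mu)\le\frac23D(\Pi\|\pi)$.*

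*Proof.* The resulting pair has law $f\pi$, where $f$ is invariant under swaps, and $D(f\pi\|\pi)\le D(\Pi\|\pi)$. For $A\subseteq\Omega^2$, put

$$R(A)=\sum_Af\pi,\qquad\phi(A)=R(A)\log\frac{R(A)}{\pi(A)},\qquad\operatorname{Ent}(A)=\sum_A\pi f\log f-\phi(A).$$

For a rectangle $A=A_0\times A_1$, put $J(A)=\sum_{M\in A_0}\operatorname{Ent}(\{M\}\times A_1)$. Then $D(f\pi\|\pi)=\operatorname{Ent}(\Omega^2)$ and $D(\nu\|\mu)=\operatorname{Ent}(\Omega^2)-J(\Omega^2)$. It therefore suffices to prove

$$\operatorname{Ent}(\Omega^2)\le3J(\Omega^2)\tag{1}$$

for every nonnegative swap-invariant $f$. By continuity, assume $f>0$. We use induction on the number of vertices. The empty graph is trivial.

*Splitting rectangles.* Split a rectangle $A$ into rectangles $A^1,A^2,\dots$ by asking a question about one of the two matchings. The *gain* of the question is

$$I=\sum_j\phi(A^j)-\phi(A)=\operatorname{Ent}(A)-\sum_j\operatorname{Ent}(A^j).$$

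If the question concerns the first matching, then $J(A)=\sum_jJ(A^j)$. If it concerns the second, then $J(A)-\sum_jJ(A^j)$ is the sum of the gains on the rows $\{M\}\times A_1$. Under $\pi$, the answer has the same conditional distribution in every row. So the log-sum inequality gives $J(A)\ge I+\sum_jJ(A^j)$.

*Two explorations.* Write the pair as $(M_0,M_1)$ and fix a vertex $v$. Exploration $i\in\{0,1\}$ asks for the partner of $v$ in $M_i$, then for the partner of that vertex in $M_{1-i}$, and so on. It stops on returning to $v$ or on receiving the answer "none". In the latter case, it makes a second such walk from $v$, starting with $M_{1-i}$. This reveals the component of $v$ in the union of the two matchings.

Swapping that component interchanges the answers to the two explorations. Hence they have the same tree of possible answer sequences. At each internal node, one exploration questions $M_0$ and the other questions $M_1$. Let $A_i(x)$ be the rectangle of pairs that reach node $x$ in exploration $i$, and let

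$$P(x)=\big(\pi(A_0(x)),\ \pi(A_1(x)),\ R(A_0(x)),\ R(A_1(x))\big).$$

At an internal node, $P(x)$ is the sum of the vectors at its children. At a leaf, the swap is a bijection from $A_0(x)$ to $A_1(x)$. It preserves $f$ and multiplies $\pi$ by a fixed number in $\{\theta^{-2},1,\theta^2\}$. So $P(x)\in\mathcal C_\eta$ at every node, and $\Psi(P(x))=0$ at every leaf.

Let $I(x)$ and $I'(x)$ be the gains at $x$ of the explorations questioning $M_0$ and $M_1$, respectively. Lemma 10 gives

$$I(x)\le2I'(x)+\sum_{y\text{ child of }x}\Psi(P(y))-\Psi(P(x)).$$

The $\Psi$ terms telescope over the tree to $-\Psi(P(\text{root}))\le0$. Thus $\sum_xI(x)\le2\sum_xI'(x)$.

*Induction.* On a leaf rectangle, $\pi$ is proportional to the corresponding measure for the graph with the revealed component removed, and $f$ is still swap-invariant. So $\operatorname{Ent}\le3J$ there. Adding the decompositions given by the two explorations,

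$$2\operatorname{Ent}(\Omega^2)=\sum_x\big(I(x)+I'(x)\big)+\sum_{i,\text{ leaves }x}\operatorname{Ent}(A_i(x))\le3\Big(\sum_xI'(x)+\sum_{i,\text{ leaves }x}J(A_i(x))\Big)\le6J(\Omega^2).$$

This proves (1). □

### 3.2 Lowering the fugacities

*Proof of Lemma 4.* For $0\le i\le L$, keep a list $X_i$ of $16^i$ matchings. In the *reference law*, all matchings are independent, and those in $X_i$ have law $\mu_{G,\theta^i\lambda}$. Initialize every matching to one of the supplied samples. A *sweep* performs the following updates in the order $i=0,\dots,L$.

- For $i<L$, view $X_{i+1}$ as 16 blocks of length $16^i$. Choose one block uniformly, and cross it over with $X_i$ entry by entry.
- For $i=L$, replace $X_L$ by unused samples.

Let $D_i$ be the divergence of the law of $(X_0,\dots,X_i)$ from its reference law, and let $D_{-1}=0$. Update $i$ leaves $D_j$ unchanged for $j<i$. By data processing, it does not increase $D_j$ for $j>i$. Update $L$ sets $D_L$ to $D_{L-1}$.

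Now let $i<L$. Divergence from a product measure is superadditive over blocks. So, on average over the block $Y$, the divergence of $(X_0,\dots,X_i,Y)$ is at most $D_i+(D_{i+1}-D_i)/16$. Condition on $X_0,\dots,X_{i-1}$ and apply Lemma 11 to $16^i$ disjoint copies of $G$. By the chain rule and convexity,

$$D_i^{\text{new}}\le\tfrac13D_{i-1}+\tfrac23D_i+\tfrac1{24}D_{i+1}.$$

If $D_j\le2^j\Delta$ for all $j$, the right side is at most $\frac{11}{12}2^i\Delta$. Hence every sweep multiplies $\max_jD_j/2^j$ by at most $11/12$.

Initially this maximum is at most $16^L(NL)^{O(1)}$, because every matching in the support has probability at least $\exp(-(NL)^{O(1)})$ at each level. After $O(L+\log(N/\gamma))$ sweeps we have $D_0\le\gamma^2$. We output $X_0$ and apply Pinsker's inequality. □

### 3.3 Correcting a draft

*Proof of Lemma 6.* We may assume that $d^2\gamma$ is smaller than a suitable absolute constant.

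*Estimating the draft.* Reserve $O(\gamma^{-2}(d+\log(1/\gamma)))$ seeds. For a prefix $z$ and a bit $b$, let $\hat q(b\mid z)$ be $2\gamma$ plus the fraction of these seeds for which the draft continues $z$ with $b$. By Hoeffding's inequality and a union bound over all prefixes, with probability at least $1-\gamma$,

$$q(b\mid z)\le\hat q(b\mid z)\le q(b\mid z)+4\gamma\quad\text{for all }z,b.$$

Fix such seeds. We evaluate $\hat q$ only where it is needed. For a string $y$, let $\hat q(y\mid z)$ be the product of the one-step values along $y$.

*Blocks.* Suppose the prefix $z$ has been decided. Call an extension $y$ *terminal* if it is minimal with the property that $p(y\mid z)>2\hat q(y\mid z)$ or $|zy|=d$. Every completion of $z$ begins with exactly one terminal extension. So repeatedly appending a terminal $y$, chosen with probability $p(y\mid z)$, samples $p$ exactly.

Each step except the last more than doubles $p(z)/q(z)$. This ratio starts at $1$ and never exceeds $2^K$. Hence there are at most $K+1$ steps.

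*Sampling a block.* A trial draws a draft continuation of $z$ from a fresh seed, a uniform $j\in\{0,\dots,d-1\}$, and a uniform bit $b$. It fails if $j\ge d-|z|$. Otherwise, let $y'$ be the first $j$ bits of the continuation, and let $y=y'b$. If $y$ is terminal, the trial accepts it with probability

$$\frac{p(y\mid z)}{2\hat q(y'\mid z)}.$$

This is at most $1$, since $y'$ is a proper prefix of a terminal extension. If $y$ is not terminal, the trial fails.

With exact drafts, $4d$ times the probability of accepting $y$ is $p(y\mid z)q(y'\mid z)/\hat q(y'\mid z)$. Over terminal $y$, the $\ell_1$ distance of this vector from $p(\cdot\mid z)$ is at most

$$2\sum_{y'}\big(\hat q(y'\mid z)-q(y'\mid z)\big)\le2d\big((1+8\gamma)^d-1\big)=O(d^2\gamma).$$

Inexact drafts add $O(d\gamma)$. So a trial succeeds with probability $\Omega(1/d)$, and an accepted block is $O(d^2\gamma)$-close to the correct law. We run $O(d\log(1/\gamma))$ trials in parallel and take the first success. Summing the errors over the steps completes the proof. □

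# 4 Constructing the draft

In this section we prove Lemma 5 and then Theorem 1. The conclusions of Lemma 5 are invariant under vertex scaling. So by Proposition 7, we assume in Sections 4.1 to 4.3 that the weights of $G$ are balanced.

### 4.1 Cutting at a single weight scale

**Lemma 12.** *Let $H$ be a connected weighted graph on $\ell\ge2$ vertices. In* NC *we can find a nonempty vertex set $B$, a number $W>0$, and a partition of the vertices into connected parts, such that:*

- *every part has at most $\ell/2$ vertices, and is a single vertex or has a connected complement;*
- *$B$ is connected by edges of weight at least $W$;*
- *every edge between different parts has an endpoint in $B$ and weight at most $W$.*

*Proof.* Call a set *central* if its removal leaves components of size at most $\ell/2$. If some vertex $v$ is central, take $B=\{v\}$ and let $W$ be the largest weight at $v$. The parts are $B$ and the components of $H-B$.

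Otherwise, let $W$ be the largest edge weight for which some $W$-cluster $B$ of $H$ is central. It exists because the smallest weight gives the whole vertex set. Let $B_1,B_2,\dots$ be the components of $B$ under the edges of weight greater than $W$. Each is a single vertex or a cluster at a larger edge weight, so none is central. Thus $H-B_i$ has a component $C_i$ with more than $\ell/2$ vertices. Let $U_i$ be the complement of $C_i$. It is connected and contains $B_i$.

We claim that any two sets among the $U_i$ and the components of $H-B$ are nested or disjoint. A connected set that avoids $B_i$ lies inside $C_i$ or inside $U_i$. This handles the components of $H-B$. Now let $i\ne j$.

- If $B_j\subseteq U_i$, then $C_i$ avoids $B_j$. By its size, $C_i\subseteq C_j$, so $U_j\subseteq U_i$. The case $B_i\subseteq U_j$ is symmetric.
- Otherwise $B_j\subseteq C_i$ and $B_i\subseteq C_j$. Then $U_i$ avoids $B_j$ and meets $C_j$, so $U_i\subseteq C_j$.

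The maximal sets in this family form the partition. Each has a connected complement and at most $\ell/2$ vertices. An edge between different parts lies neither within a component of $H-B$ nor within any $B_i$. So it meets $B$ and has weight at most $W$. □

Apply Lemma 12 to $G$, and let $F$ be the set of edges between the parts. Then keep applying it to the graph induced by each part with more than $m$ vertices. The final parts are the pieces.

There are at most $\log_2n$ generations, with at most $\lceil n/m\rceil$ splits in each, so there are at most $r$ splits. Each generation adds one connected set to the complement of a piece that is not a single vertex. This proves properties 1 and 2.

Let $(B_j,W_j)$ be the data of the $j$-th split, where $j=1$ is the split defining $F$. Choose $s_j\in B_j$. Define the *height* of a vertex by

$$h(v)=\max\Big\{1,\ \max_j\min\{W_j,\beta(v,s_j)\}\Big\}.$$

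Both endpoints of an edge $e\in E'$ have height at least $w_e$. Let $c=n\sqrt{D_*}$. At the endpoints of $E'$, choose rational fugacities with

$$\frac{\sqrt{h(v)}}{2c}\le\lambda_v\le\frac{\sqrt{h(v)}}c,$$

and put $\lambda_v=0$ elsewhere. Then $w_{uv}\le4c^2\lambda_u\lambda_v$ on $E'$. Together with the next lemma, this proves property 3.

### 4.2 Choosing the deleted vertices

At these fugacities, holes can increase the partition function of $G$ exponentially. We show that a fixed set of at most $2r$ holes accounts for all but a factor $n^{O(r)}$ of the possible increase.

**Lemma 13.** *In $O(r)$ rounds of* NC *computation with the oracle, we can find a set $S$ with $|S|\le2r$ and $Z(S)>0$ such that*

$$\sum_{T\subseteq V\setminus S}Z(S\cup T)\lambda^T\le n^{O(r)}Z(S).$$

*Proof.* For $t>1$, call a $t$-cluster *marked* if it contains some $s_j$ with $W_j\ge t$. The $t$-cluster of $v$ is marked exactly when $h(v)\ge t$. For $U\subseteq V$, define

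$$\operatorname{val}(U)=g(U)\prod_{v\in U}\sqrt{h(v)},\qquad\Lambda(U)=\int_1^\infty\#\{\text{marked }t\text{-clusters meeting }U\}\,\frac{dt}t.$$

*Upper bound.* Let $|U|$ be even. Decrease $t$ from infinity to $1$, and pair two unpaired vertices of $U$ whenever they share a $t$-cluster. Pair the remaining vertices arbitrarily. This pairing shows that

$$\log\Phi(U)\ge\int_1^\infty\sum_{\text{marked }t\text{-clusters }C}\Big\lfloor\frac{|U\cap C|}2\Big\rfloor\frac{dt}t\ge\frac12\sum_{v\in U}\log h(v)-\frac12\Lambda(V).$$

Sets of odd size have value zero. So Theorem 8 gives, for every $U$,

$$\operatorname{val}(U)\le2D_*^{|U|/2}e^{\Lambda(V)/2}.\tag{2}$$

*Construction.* Start with $S=\varnothing$ and process $s=s_1,s_2,\dots$ in order. Let $\tau$ be the maximum of $\beta(v,s)$ over $v\in S$, with $\tau=1$ if $S$ is empty. If $h(s)\le\tau$, skip $s$; every marked cluster containing it already meets $S$. Otherwise, put

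$$\alpha(u)=\min\{\tau,\beta(u,s)\}\ge1.$$

Find $u\notin S\cup\{s\}$ that maximizes $\alpha(u)g(S\cup\{s,u\})$, and add $s$ and $u$ to $S$. We claim that such a $u$ exists and satisfies

$$\alpha(u)\,g(S\cup\{s,u\})\ge\frac{g(S)}{3n^2}.\tag{3}$$

Let $C=\{v:\beta(v,s)>\tau\}$. This set contains $s$ and avoids $S$. Every edge $e$ leaving $C$ has $w_e\le\tau$, and hence $w_e\le\alpha(v)$ at both of its endpoints $v$. By balance, there is a vertex $d$ with $g(\{s,d\})\ge1/3$.

Consider matchings $M$ and $M'$ with hole sets $S$ and $\{s,d\}$. Follow the alternating path from $s$.

- If the path stays in $C$, it ends at $d$. Swapping it gives hole sets $S\cup\{s,d\}$ and $\varnothing$.
- Otherwise, let $ab$ be its first edge leaving $C$, with $a\in C$. Delete this edge, and swap the segment from $s$ to $a$, which may be empty. If $ab\in M$, the new hole sets are $S\cup\{s,b\}$ and $\{a,d\}$. If $ab\in M'$, they are $S\cup\{s,a\}$ and $\{b,d\}$.

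This map is injective once we specify the deleted edge, if any, and the matching that contained it. There are at most $2|E|+1\le n^2$ specifications. By balance, the new second hole set always has $g\le1$. So after division by $Z(\varnothing)^2$, the pairs with a given specification have total weight at most $\max_u\alpha(u)g(S\cup\{s,u\})$. All pairs together have weight at least $g(S)/3$. This proves (3).

*Lower bound.* In a step that is not skipped, we have $h(s)>\tau\ge\alpha(u)$. Also $h(u)\ge\min\{h(s),\beta(u,s)\}\ge\alpha(u)$. The vertex $s$ meets new marked clusters only for $t\in(\tau,h(s)]$. After that, $u$ meets new ones only for $t\in(\beta(u,s),h(u)]$. So $\Lambda(S)$ grows by at most

$$\log\frac{h(s)}{\alpha(u)}+\log\frac{h(u)}{\alpha(u)}.$$

By (3), the quantity $\operatorname{val}(S)e^{-\Lambda(S)/2}$ therefore drops by a factor of at most $3n^2$. It starts at $1$. At the end, every marked cluster meets $S$, so

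$$\operatorname{val}(S)\ge(3n^2)^{-r}e^{\Lambda(V)/2}.$$

Combining this with (2),

$$\sum_T\frac{Z(S\cup T)\lambda^T}{Z(S)}\le\sum_T\frac{\operatorname{val}(S\cup T)}{c^{|T|}\operatorname{val}(S)}\le2(3n^2D_*)^r(1+1/n)^n=n^{O(r)}.\qquad\square$$

### 4.3 The draft dominates the target

*Proof of Lemma 5.* Only property 4 remains. We use the fact that all of $F$ comes from one split. Write $s=s_1$ and $W=W_1$. At the endpoints of $F$, put

$$\rho_v=\frac{\min\{W,\beta(v,s)\}}{2c\sqrt W},$$

and put $\rho_v=0$ elsewhere. Then $\rho\le\lambda$. Every $uv\in F$ has an endpoint in $B_1$ and weight at most $W$, so

$$w_{uv}\le4c^2\rho_u\rho_v.\tag{4}$$

For any distinct $u,v$, we have $4c^2\rho_u\rho_v\le\min\{\beta(u,s),\beta(v,s)\}\le\beta(u,v)$. Thus $\rho^U\le\Phi(U)(2c)^{-|U|}$ for even $|U|$, and Theorem 8 gives

$$\sum_UZ(U)\rho^U\le2\Big(1+\frac1{2n}\Big)^nZ(\varnothing)\le4Z(\varnothing).\tag{5}$$

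Fix $x\in\{0,1\}^F$. Consider pairs $(M,M')$ where $M$ is a perfect matching that agrees with $x$ on $F$, and $M'$ has hole set $S$. Their total weight is $p(x)Z(\varnothing)Z(S)$.

The paths of $M\triangle M'$ pair up the vertices of $S$. On every path that contains an edge of $F$, delete the first and the last such edge, which may coincide. Then swap the remaining components that contain vertices of $S$. These components contain no edge of $F$. The resulting pair $(Y,Y')$ has the following properties.

- $Y$ disagrees with $x$ on at most $|S|$ edges of $F$.
- $Y$ has hole set $S\cup T$ with $T\cap S=\varnothing$, and $Y'$ has hole set $T'$. Together, $T$ and $T'$ form the multiset of endpoints of the deleted edges.

At most $|S|$ edges were deleted. So (4) and $\rho\le\lambda$ give

$$w(M)w(M')\le(4c^2)^{|S|}\cdot w(Y)\lambda^T\cdot w(Y')\rho^{T'}.$$

We can recover $(M,M')$ from $(Y,Y')$ if we know the deleted edges and the matching each came from. So each $(Y,Y')$ has at most $n^{2|S|}$ preimages.

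Let $a(x)$ be the probability that a sample of $\mu_{G-S,\lambda}$ disagrees with $x$ on at most $|S|$ edges of $F$. Summing over pairs and using (5),

$$p(x)Z(\varnothing)Z(S)\le(4c^2n^2)^{|S|}\cdot a(x)\sum_TZ(S\cup T)\lambda^T\cdot4Z(\varnothing).$$

Lemma 13 now gives $p(x)\le n^{O(r)}a(x)$. Finally, $|F|\le n^2/2$. So the noise turns any vector within Hamming distance $|S|$ of $x$ into $x$ with probability at least $n^{-2|S|}/2$. Hence $a(x)\le2n^{2|S|}q(x)$. □

### 4.4 The recursion

*Proof of Theorem 1.* Fix $k=\max\{5,\lceil n^\delta\rceil\}$ using the size of the original input. We show by induction on $j\le\lceil1/\delta\rceil$ that graphs with at most $k^j$ vertices can be sampled in $k\log(N/\epsilon)^{O(1)}$ time with $(N/\epsilon)^{O(1)}$ processors. The constants may depend on $j$. For $j=1$, we use the oracle to match one vertex at a time.

Let $j>1$, and let $G$ now denote a connected instance with $n\le k^j$ vertices. Apply Lemma 5 with $m=k^{j-1}/5$, so that $r=O(k\log n)$. By property 3, we can choose $L=O(\log n)$ so that $\lambda^*=\theta^L\lambda$ satisfies

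$$w_{uv}\le n^{-4}\lambda^*_u\lambda^*_v\quad\text{for all }uv\in E'.\tag{6}$$

*Sampling the pieces.* Let $G^\circ=G-S-E'$. The distribution $\mu_{G^\circ,\lambda^*}$ is well defined: removing the edges of $E'$ from a perfect matching of $G-S$ gives a matching of positive weight. This distribution is a product over the pieces, and pieces with one vertex are trivial.

For any other piece $U$, assign each vertex of $U\setminus S$ with positive fugacity to one adjacent component of $G-U$. This creates at most $\log_2n$ nonempty classes. Prescribe a parity for each class. To each class, attach a gadget from Proposition 9 with unit weights, joining each vertex $v$ of the class to its own terminal by an edge of weight $\lambda^*_v$.

The resulting graph has at most $5m=k^{j-1}$ vertices. Its perfect matchings correspond, with equal weights, to the monomer-dimer configurations of $G[U\setminus S]$ that have the prescribed hole parities. There are at most $n$ parity vectors. We weigh them with the oracle, draw one, and sample the corresponding graph by induction.

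If $G$ is planar, contract each component of $G-U$ to a vertex, and keep only the edges joining it to its class. This minor is planar. Replacing each contracted vertex by its gadget, with the terminals in cyclic order, preserves planarity.

*Sampling the draft.* Order the edges of $F$. Conditioning on a prefix $z$ of the noisy bits multiplies or divides the corresponding edge weights by $n^2-1$. Let $G_z$ be $G-S$ with these new weights $w^z$. Only edges of $E'$ are reweighted, so $G^\circ$ does not depend on $z$.

For edges $uv\in E'$ of $G_z$, put $a_{uv}=w^z_{uv}/(\lambda^*_u\lambda^*_v)$. By (6), $a_{uv}\le n^{-2}$. Take $M\sim\mu_{G^\circ,\lambda^*}$ and add each of these edges $e$ independently with probability $a_e/(1+a_e)$. Accept if the result is a matching. The acceptance probability is at least $1-\sum_ea_e\ge1/2$. Comparing weights shows that an accepted result has law $\mu_{G_z,\lambda^*}$.

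We run logarithmically many trials for each sample required by Lemma 4. That lemma then produces an approximate sample of $\mu_{G_z,\lambda}$. Adding noise to its undecided bits gives an approximate sample of $q(\cdot\mid z)$.

This defines $\operatorname{Draft}(z,\xi)$. For accuracy $\gamma$, the seed $\xi$ consists of $(N/\gamma)^{O(1)}$ fair bits and independent recursive samples of $\mu_{G^\circ,\lambda^*}$, each with a sufficiently small inverse-polynomial error in $N/\gamma$. Given the seed, an evaluation takes polylogarithmic time.

*Sampling the cut.* Prefix probabilities under $p$ are ratios of weighted counts in subgraphs of $G$, so the oracle supplies them. Apply Lemma 6 with $K=O(r\log n)$, and with $\gamma$ small enough that the error is at most $\epsilon/N$. We generate all seeds in one parallel batch of recursive calls. The remaining computation takes $k\log(N/\epsilon)^{O(1)}$ time.

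*Finishing.* Given $M\cap F$, delete $F$ and the endpoints of the chosen edges. The rest of $M$ consists of independent weighted perfect matchings of the remaining components, each of which has at most $n/2$ vertices. We repeat the step on these components in parallel, with their unscaled weights. There are at most $\log_2n$ stages and at most $n$ steps in total. Disconnected inputs are handled componentwise. The total error is at most $\epsilon$.

Each stage makes one batch of $(N/\epsilon)^{O(1)}$ calls to level $j-1$. These calls have input length $N^{O(1)}$ and inverse accuracy $(N/\epsilon)^{O(1)}$. This completes the induction. Every oracle query concerns a reweighted subgraph of an instance or one of the gadget graphs above, so planar inputs lead only to planar queries. □

# 5 Planar graphs and Ising models

*Proof of Corollary 2.* The total weight of the perfect matchings of a planar graph is the absolute value of the Pfaffian of a suitably signed weighted adjacency matrix [Kas67]. Both the signs and the Pfaffian can be computed in NC [Vaz89; MSV04]. This implements every oracle call in Theorem 1. □

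*Proof of Corollary 3.* We use the classical reduction of Fisher [Fis66]. We may assume that the graph is connected and has an edge. Up to a global sign, a spin configuration is determined by its cut $\{uv:\sigma_u\ne\sigma_v\}$. Its probability is proportional to the product of $e^{-2J_{uv}}$ over this cut. The cuts of a connected plane graph correspond exactly to the edge sets of its dual in which all degrees are even.

Replace each dual vertex by an even-parity gadget from Proposition 9, with one terminal per incident half-edge, in cyclic order. Replace the dual edge of $uv$ by an edge of weight $e^{-2J_{uv}}$ between its two terminals. The result is a planar weighted graph with $O(n)$ vertices, whose perfect matchings are in weight-preserving bijection with the cuts.

Sample a perfect matching by Corollary 2 and choose one spin uniformly. The other spins are then given by parities along a spanning tree, which can be computed in NC. □
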